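# Constant-Factor Shortfall Minimization for Online Social Network Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Online Social Network (OSN) provider running a viral campaign gains from some users and loses on others. Tang, Tang and Yuan expressed its profit as a difference of two submodular functions and optimized it heuristically. We ask how well one can approximate the provider's *shortfall*, the gap between its profit and the profit of perfect targeting. We show that a single minimum cut gives a constant factor on every directed network. Under the Independent Cascade model the factor is $4+\varepsilon$, even against adaptive policies. Under the Linear Threshold model it is $3+\varepsilon$ against fixed seed sets. The algorithm is randomized, and it runs in polynomial time when the total cost is polynomially bounded relative to the smallest positive benefit. The analysis rests on two maximal inequalities for reverse reachable sets whose constants do not depend on the network. Under Independent Cascade, we also show that the problem has no polynomial-time approximation scheme unless P = NP, and that no factor below $2.04$ is possible against adaptive policies.

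## I. Introduction

Tang, Tang and Yuan [1] studied viral marketing from the side of the OSN provider. Each activated user brings a commission and also incurs a propagation cost, and the provider may select any seed set. They normalize the weights so that each user carries either a benefit or a cost. The normalized total benefit is then the profit of *perfect targeting*, which reaches every profitable user and no loss-making one. Word of mouth usually puts this ideal out of reach.

We ask whether the provider can efficiently keep its shortfall from this ideal within a constant factor of the minimum. Minimizing the shortfall and maximizing the profit have the same solutions, but approximating them is different. A guarantee on the shortfall matters most when a well-targeted campaign exists.

Submodularity is not enough to answer the question. For two arbitrary coverage functions, the analogous problem has no constant-factor approximation unless P = NP [6]. The heuristics of [1] can lose a factor linear in the network size (Example 1).

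Our algorithm credits only the benefit of the seeds themselves, while charging the full cost of propagation. This objective is minimized by one minimum cut on sampled reverse reachable sets. We prove the following.

- **Constant factors.** On every directed network, the shortfall is within $4+\varepsilon$ of that of the best adaptive policy under Independent Cascade (IC). It is within $3+\varepsilon$ of that of the best fixed seed set under Linear Threshold (LT). The running time is polynomial in the network size, $1/\varepsilon$, and the ratio of the total cost to the smallest positive benefit.
- **Profit.** Up to sampling error, the same seed set earns the entire benefit of any such competitor, less a logarithmic multiple of its cost. The logarithm involves only the competitor's ratio of missed benefit to cost. Against adaptive policies it is necessary.
- **Limits.** Under IC, the problem is APX-hard, and the worst-case advantage of adaptivity lies between $2.04$ and $4$. Under LT, that advantage is unbounded.

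Section II discusses earlier work, and Section III states the problem. Section IV gives the algorithm, Section V analyzes it, and Section VI concludes. All proofs are in the appendix.

## II. Related Work

**Profit Maximization.** The model and its normalization are from [1]. That paper prunes the search space, applies heuristics, and bounds their quality instance by instance. Abebe, Adamic and Kleinberg [5] solve a deterministic model with welcome and unwelcome exposures exactly, by a minimum cut. Theirs is the closest algorithm to ours, and they leave probabilistic diffusion for future work. When cost is attached to the seeds alone, the objective is submodular and other techniques apply [7]. We know of no earlier constant-factor guarantee for the shortfall under IC or LT.

**Submodular Optimization.** Differences of general submodular functions are inapproximable [3]. For coverage functions, the shortfall is the objective of Miettinen's positive-negative partial set cover problem [6]. Replacing one function by a modular bound is the basic step of Narasimhan and Bilmes [4]. We also use Rhys's reduction of selection problems to cuts [14] and the convexity of the Lovász extension [13]. These tools are standard. Our contribution is the proof that a single such step loses only a constant under IC and LT.

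**Percolation Inequalities.** Kozma and Nitzan [8] conjectured that in undirected percolation
$$\Pr[s\leftrightarrow o]\ \ge\ \Pr[U\leftrightarrow o]\cdot\min_{u\in U}\Pr[s\leftrightarrow u].\tag{1}$$
This was proved in 2026 by AI systems; see the expositions [9]–[11]. Inequality (1) fails on directed graphs (Example 2). Theorem 2 is a substitute that loses a constant but allows both directed edges and adaptive seeding. Its proof does not use (1). Like the proofs of (1), it uses a correlation inequality of van den Berg, Häggström and Kahn [12]. Our lower bound for IC was suggested by the factor 2 in Lyons's estimate for percolation on trees [18].

## III. Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and edge probabilities $p_e$. We use the live-edge description of diffusion [2].

- Under IC, each edge $e$ is live independently with probability $p_e$.
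- Under LT, each node independently picks at most one incoming edge to be live, picking $e$ with probability $p_e$.

A seed set activates the nodes that it reaches along live edges. The *reverse reachable (RR) set* $R_o$ consists of $o$ and all nodes that reach $o$ [15]. Thus $S$ activates $o$ exactly when $S\cap R_o\ne\emptyset$.

An *adaptive policy* selects seeds in rounds, possibly at random, and decides when to stop [16]. After each round it learns the state of every edge whose tail is active. A fixed seed set is a special case. We write $A$ for the final active set and $a(v)=\Pr[v\in A]$.

### B. The Shortfall Minimization Problem

Each node has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$. As in [1], we subtract $\min\{b(v),c(v)\}$ from both, which does not change any profit. Let $\Upsilon_b$ and $\Upsilon_c$ be the resulting totals. The benefit, cost and missed benefit are
$$\beta(A)=\sum_v b(v)a(v),\qquad \gamma(A)=\sum_v c(v)a(v),\qquad m(A)=\Upsilon_b-\beta(A).$$
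The profit is $\phi(A)=\beta(A)-\gamma(A)$, and the *shortfall* is
$$L(A)=\Upsilon_b-\phi(A)=m(A)+\gamma(A).$$
For a fixed seed set $S$, we write $L(S)$, $\gamma(S)$ and so on.

**Example 1.** Under IC, let $k>2$ nodes of benefit 1 each have an edge of probability 1 to a hub of cost 2. Seeding all of them gives shortfall 2. The pruning of [1] decides no node here, and both its Greedy and ModMod algorithms return the empty set. Their shortfall is $k$.

## IV. Minimum-Cut Algorithm

### A. Select Seeds by One Cut

Define the surrogate
$$\Psi(S)=b(V\setminus S)+\gamma(S),\qquad \Psi^*=\min_{S\subseteq V}\Psi(S).$$
Seeds are always active, so $L(S)\le\Psi(S)$. The minimum is attained by a subset of $P=\{v:b(v)>0\}$. Let $b_{\min}$ be the smallest positive benefit.

**Algorithm 1: MinShortfall**, with parameters $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

1. If $P=\emptyset$ or $\Upsilon_c=0$, return $P$.
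2. Generate $\theta=\big\lceil 108\,\Upsilon_c\,(n+\ln(2/\delta))/(\varepsilon^2b_{\min})\big\rceil$ independent RR sets, choosing each root $o$ with probability $c(o)/\Upsilon_c$.
3. Build a flow network. Join the source to each $u\in P$ with capacity $b(u)$. Join $u$ to each sampled set containing it with infinite capacity. Join each sampled set to the sink with capacity $\Upsilon_c/\theta$.
4. Return the set $S^o$ of nodes of $P$ on the source side of a minimum cut.

**Theorem 1.** *On every directed network, the following holds with probability at least $1-\delta$.*

1. *Under IC, $L(S^o)\le4(1+\varepsilon)L(A)$ for every adaptive policy.*
2. *Under LT, $L(S^o)\le3(1+\varepsilon)L(S)$ for every fixed seed set $S$.*

### B. Discussions

**Time Complexity.** The running time is polynomial in $n$, $\Upsilon_c/b_{\min}$, $1/\varepsilon$ and $\ln(1/\delta)$. No lower bound on the edge probabilities is needed. Since $\Psi$ is submodular, an exact oracle for $\gamma$ would give the factors 4 and 3 in polynomial time for arbitrary weights.

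**Diffusion Models.** The two models need different proofs. The guarantee does not extend to all the submodular models considered in [1]: it fails for general triggering models (Theorem 7).

## V. Performance Analysis

For a particular set $S$, the surrogate can be far larger than the shortfall. We therefore compare a competitor with a different seed set, consisting of the nodes that the competitor activates with sufficiently high probability. The difficulty is to show that seeding all these nodes at once does not cost much more.

### A. Maximal Inequalities

**Example 2.** Let $s$ have edges to $u_1$ and $u_2$, and let both have edges to $o$. Give these four edges probability $1/2$, and add edges of probability 1 from $o$ back to $u_1$ and $u_2$. Under IC, the seed $s$ gives $a(u_i)=5/8$ and $a(o)=7/16$. The set $\{u_1,u_2\}$ reaches $o$ with probability $3/4$. Since $\frac58\cdot\frac34>\frac7{16}$, the directed form of (1) fails.

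The following theorems bound the extent of such failures. In both, $a(\cdot)$ is a deterministic vector and the randomness is that of $R_o$.

**Theorem 2.** *Under IC, for every adaptive policy, every node $o$ and every $q\in(0,1]$,*
$$\mathbb E\Big[\max_{u\in R_o}a(u)^4\Big]\le4a(o),\qquad \Pr\Big[\max_{u\in R_o}a(u)\ge q\Big]\le\frac{22\,a(o)}q .$$

**Theorem 3.** *Under LT, for every fixed seed set, every node $o$ and every $q\in(0,1]$,*
$$\mathbb E\Big[\max_{u\in R_o}a(u)^2\Big]\le3a(o),\qquad \Pr\Big[\max_{u\in R_o}a(u)\ge q\Big]\le\frac{4\,a(o)}q .$$

Theorem 2 is proved by exploring $R_o$ one edge at a time. Each step changes the activation probabilities, conditional on $o$ staying inactive, and the probabilities of reaching $o$. We bound the combined effect by the relative entropy of that edge's conditional law. These entropies sum to $-\ln(1-a(o))$, however long the exploration lasts.

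### B. Upper Bounds on the Surrogate

A *competitor* means an adaptive policy under IC, or a fixed seed set under LT.

**Corollary 1.** *For every competitor, $\Psi^*\le4L(A)$ under IC and $\Psi^*\le3L(A)$ under LT.*

Equivalently, no competitor earns more than $\Upsilon_b-\Psi^*/4$ under IC, or $\Upsilon_b-\Psi^*/3$ under LT. The next theorem places the whole loss on the cost term.

**Theorem 4.** *For every competitor with $\gamma(A)>0$,*
$$\Psi^*\le m(A)+\lambda\,\gamma(A),\qquad\text{where }\ \lambda=7+44\ln\Big(1+\frac{m(A)}{\gamma(A)}\Big).$$
*Hence every minimizer of $\Psi$ has profit at least $\beta(A)-\lambda\gamma(A)$.*

### C. Sampling Error

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 1 returns a set with $\Psi(S^o)\le(1+\varepsilon)\Psi^*$.*

On this event, $S^o$ meets the profit bound of Theorem 4 up to an additive error of $\varepsilon\Psi^*\le\varepsilon\Upsilon_b$.

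### D. Lower Bounds

**Theorem 6.** *There is a constant $\xi>0$ such that, under IC, it is NP-hard to find a seed set whose shortfall is within $1+\xi$ of that of the best seed set. This holds even when degrees and weights are bounded.*

**Theorem 7.**

1. *Under IC, there are networks on which every seed set has more than $2.04$ times the shortfall of a two-round policy.*
2. *Under IC, for every $k\ge1$, there is a network on which no seed set has positive profit, while a two-round policy has $\beta(A)=k$, $\gamma(A)=2$ and $m(A)<2^k$. Thus the logarithm in Theorem 4 is necessary.*
3. *Under LT, there are networks on which every seed set has $\Omega(\log n/\log\log n)$ times the shortfall of a two-round policy.*
4. *In general triggering models [2], Algorithm 1 can have $\Omega(\log n/\log\log n)$ times the shortfall of the best fixed seed set.*

## VI. Conclusion

The provider's shortfall can be approximated within a constant factor on every directed IC or LT network with polynomially bounded weight ratio. Under IC, the guarantee holds against adaptive policies as well. We have not determined the best constants. We also leave open whether $\lambda$ can be replaced by a constant, by any efficient algorithm, when the competitor is a fixed seed set.

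## Appendix

Under IC, call a random set $A$ a *campaign* if it is a function of the edge states and of independent coins, and it satisfies two conditions:

- **(C1)** No live edge goes from $A$ to $V\setminus A$.
- **(C2)** For each $X\subseteq V$, the event $A=X$ depends only on the coins and on the edges with tails in $X$.

The final active set of an adaptive policy is a campaign, because the policy never sees an edge whose tail stays inactive. We prove Theorem 2 for all campaigns. Parallel edges are allowed.

The first lemma is Theorem 3.2 of [12], with all edges reversed.

**Lemma 1 ([12]).** *Under IC, suppose $\Pr[X\cap R_o=\emptyset]>0$. Conditionally on $X\cap R_o=\emptyset$, any two nondecreasing functions of $R_o$ are nonnegatively correlated.*

**Lemma 2.** *Under IC, fix nodes $o,x$ and a set $W$ with $\Pr[W\cap R_o=\emptyset]>0$. For $X\subseteq W$, let*
$$h(X)=-\ln\Pr[X\cap R_o=\emptyset],\qquad \alpha(X)=\Pr[X\text{ reaches }x\mid X\cap R_o=\emptyset].$$
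*Then $h$ is nondecreasing and submodular, and $\alpha$ is nondecreasing.*

*Proof of Lemma 2.* Clearly $h$ is nondecreasing. Condition on $R_o$ missing $X\cap X'$. The events that it misses $X$ and that it misses $X'$ are both nonincreasing in $R_o$. Lemma 1 then gives $h(X\cup X')+h(X\cap X')\le h(X)+h(X')$, as noted in [12].

Now let $X\subseteq X'$. Let $f(R)$ be the probability that no live path from $X$ to $x$ avoids $R$. This is nondecreasing in $R$. Given $R_o=R$, the edges entering $R$ from outside are dead, and the edges with both ends outside $R$ keep their law. So if $R\cap X=\emptyset$, the conditional probability that $X$ does not reach $x$ is $f(R)$. By Lemma 1,
$$1-\alpha(X')\le\mathbb E[f(R_o)\mid X'\cap R_o=\emptyset]\le\mathbb E[f(R_o)\mid X\cap R_o=\emptyset]=1-\alpha(X).\qquad\blacksquare$$

Let $\chi(s)=4(1-s)^3$ on $[0,1]$, and let $\chi(s)=0$ for $s>1$. Let $D(t)=1-t+t\ln t$, with $D(0)=1$.

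**Lemma 3.** *For $\tau\in(0,1]$,*
$$\int_0^1\chi(s)\,D\Big(\frac{\chi(s/\tau)}{\chi(s)}\Big)\,ds\le3D(\tau).$$

*Proof of Lemma 3.* Substituting $s=\tau x$, the left side equals
$$1-\tau+3\tau\int_0^1\chi(x)\ln\frac{1-x}{1-\tau x}\,dx.$$
Subtract $3D(\tau)$ and divide by $\tau$ to obtain
$$F(\tau)=2-\frac2\tau-3\ln\tau+3\int_0^1\chi(x)\ln\frac{1-x}{1-\tau x}\,dx .$$
We have $F(1)=0$ and
$$\tau^2F'(\tau)=2-3\tau+3\int_0^1\chi(x)\frac{x\tau^2}{1-\tau x}\,dx .$$
The right side is convex in $\tau$. At $\tau=1$, its value and its derivative are
$$-1+12\int_0^1x(1-x)^2\,dx=0\qquad\text{and}\qquad-3+12\int_0^1x(2-x)(1-x)\,dx=0.$$
It is therefore nonnegative. So $F'\ge0$, and $F\le0$ on $(0,1]$. ∎

**Lemma 4.** *Suppose all edge probabilities lie in $(0,\bar p]$ with $\bar p<1$. Let $A$ be a campaign with $N=\Pr[o\notin A]>0$, and let $r(u)=\Pr[u\notin A\mid o\notin A]$. Then*
$$\mathbb E\Big[\max_{u\in R_o}(1-r(u))^4\Big]\le\frac{3}{1-\bar p}\ln\frac1N .$$

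*Proof of Lemma 4.* Explore $R_o$ starting from $K=\{o\}$. At each step, examine the first unexamined edge, in a fixed order, whose head is in $K$ and whose tail is not. If it is live, add its tail to $K$. When no such edge remains, $K=R_o$.

For a history of this exploration, define $N$, $r$ and $h$ using probabilities conditional on the history. The conditional law is again an IC law, with probability 0 or 1 on the examined edges. The function $h$ is finite on subsets of $V\setminus K$. By (C1), $r=1$ on $K$. Put
$$X_s=\{u:r(u)\le s\},\qquad Y=\int_0^1\chi(s)\,h(X_s)\,ds .$$
Then $Y=\hat h\big((1-r)^4\big)$, where $\hat h(z)=\int_0^\infty h(\{u:z(u)\ge t\})\,dt$ is the Lovász extension. By Lemma 2 and [13], $\hat h$ is convex and nondecreasing.

We claim that every history with $N>0$ satisfies
$$Y\le\frac3{1-\bar p}\ln\frac1N.\tag{2}$$
For the empty history, this implies the lemma, because $\Pr[X\cap R_o\ne\emptyset]\le h(X)$. We prove (2) by backward induction. At the end of the exploration $h=0$, so (2) holds.

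Otherwise, let the next edge $e$ have tail $x$ and probability $p$. Superscripts 1 and 0 refer to the histories in which $e$ is live and dead.

*Step 1: the campaign.* Take a set $X$ with $o\notin X$. If $x\in X$, then (C1) makes $A=X$ impossible when $e$ is live. If $x\notin X$, then (C2) makes the event $A=X$ independent of $e$. In both cases, learning that $e$ is live cannot increase the probability of $A=X$. Summing over $X$ gives
$$N^1\le N\le N^0,\qquad N^1r^1(u)\le N\,r(u).$$
Let $\tau=N^1/N$ and $w=p\tau$. Assume for now that $\tau>0$. Then
$$r=wr^1+(1-w)r^0,\qquad X_{\tau s}\subseteq X^1_s.\tag{3}$$
In particular, $x\notin X_s$ for $s<\tau$, since $r^1(x)=1$. Write $\mathrm{KL}(w\|p)$ for the relative entropy of two Bernoulli laws. Since $N^1/N=w/p$ and $N^0/N=(1-w)/(1-p)$,
$$\ln\frac1N-w\ln\frac1{N^1}-(1-w)\ln\frac1{N^0}=\mathrm{KL}(w\|p).\tag{4}$$

*Step 2: the RR set.* Define $\alpha$ as in Lemma 2, for the law in which $e$ is dead. With $e$ live, a set misses $R_o$ exactly when it reaches neither $o$ nor $x$ without $e$. Hence
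$$h=h^0-\ln(1-p\alpha),\qquad h^1=h^0-\ln(1-\alpha),$$
where the second identity is used only on sets that avoid $x$. Write $\alpha_s=\alpha(X_s)$. By (3) and convexity,
$$Y\le w\,\hat h^0\big((1-r^1)^4\big)+(1-w)Y^0-\int_0^1\chi(s)\ln(1-p\alpha_s)\,ds .$$
By (3) and the monotonicity of $\alpha$,
$$Y^1\ge\hat h^0\big((1-r^1)^4\big)-\int_0^1\chi(s)\ln(1-\alpha_{\tau s})\,ds .$$
Let $t_s=\chi(s/\tau)/\chi(s)\in[0,1]$. Combining the last two bounds and changing variables gives
$$Y-wY^1-(1-w)Y^0\le\int_0^1\chi(s)\big[-\ln(1-p\alpha_s)+p\,t_s\ln(1-\alpha_s)\big]\,ds.\tag{5}$$
The second term in the bracket is read as zero for $s\ge\tau$.

*Step 3: comparison.* For $v\in(0,1)$, the concavity of the logarithm gives
$$\ln(1-p\alpha)\ge v\ln\frac{p(1-\alpha)}v+(1-v)\ln\frac{1-p}{1-v}=v\ln(1-\alpha)-\mathrm{KL}(v\|p).$$
For $v=0$, we have directly $-\ln(1-p\alpha)\le\mathrm{KL}(0\|p)$. So the bracket in (5) is at most $\mathrm{KL}(pt_s\|p)$.

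The functions $t\mapsto\mathrm{KL}(pt\|p)$ and $D(t)$ both vanish at $t=1$, together with their first derivatives. Their second derivatives are $p/(t(1-pt))$ and $1/t$. Therefore
$$pD(t)\le\mathrm{KL}(pt\|p)\le\frac{p}{1-p}D(t)\qquad(0\le t\le1).$$
By Lemma 3, the right side of (5) is at most
$$\frac{3p}{1-p}D(\tau)\le\frac3{1-\bar p}\,\mathrm{KL}(w\|p).$$
Together with (4) and the induction hypothesis, this proves (2).

If $\tau=0$, then $w=0$ and $r=r^0$. In that case $Y-Y^0\le-\ln(1-p)=\ln(1/N)-\ln(1/N^0)$, and (2) follows again. ∎

*Proof of Theorem 2.* The case $a(o)=1$ is trivial, so let $N=1-a(o)>0$. Delete the edges of probability zero. Replace each remaining edge $e$ by $k\ge2$ parallel copies, each of probability
$$\min\{1-(1-p_e)^{1/k},\ k^{-1/2}\}.$$
The probability that some copy is live is at most $p_e$, and tends to $p_e$ as $k\to\infty$. Declare $e$ live if some copy is live or an extra coin succeeds, choosing the coin so that the total probability is $p_e$. Then $A$ is a campaign in the new graph, and its law is unchanged.

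Apply Lemma 4 with $\bar p=k^{-1/2}$ and let $k\to\infty$. In the original graph, this gives
$$\mathbb E\Big[\max_{u\in R_o}(1-r(u))^4\Big]\le3\ln\frac1N .$$
We have $a(u)\le a(o)+N(1-r(u))$, so convexity gives $a(u)^4\le a(o)+N(1-r(u))^4$. Since $N\ln(1/N)\le1-N=a(o)$, the first inequality of the theorem follows.

For the second, run the campaign $j=\lceil2/q\rceil\le3/q$ times with fresh coins, obtaining $A_1,\dots,A_j$. In run $i$, resample the edges whose tails lie in $A_1\cup\dots\cup A_{i-1}$, and use the true states of all other edges. By (C2), those other edges retain their original law given the earlier sets. Hence the $A_i$ are independent copies of $A$.

Their union is a campaign. It satisfies (C1) because the first run containing a node uses that node's true outgoing edges. It satisfies (C2) when the resampled states are counted as coins.

The union contains $o$ with probability at most $ja(o)$. It contains each $u$ with $a(u)\ge q$ with probability at least $1-e^{-2}$. Applying the first inequality to the union gives
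$$\Pr\Big[\max_{u\in R_o}a(u)\ge q\Big]\le\frac{4j\,a(o)}{(1-e^{-2})^4}\le\frac{22\,a(o)}q.\qquad\blacksquare$$

*Proof of Theorem 3.* Let $S$ be the seed set. Under LT, $R_o$ is a backward walk $z_0=o,z_1,\dots$. It ends when the current node picks no edge, or picks an edge from an earlier node. Let $\ell$ be the index of that earlier node, or the last index if no edge is picked. Put
$$M=\max_ia(z_i),\qquad M'=\max_{i\le\ell}a(z_i).$$
Let $F$ be the event that the walk avoids $S$. Its complement has probability $a(o)$, and $M=1$ on that complement.

Fix $y\in(0,1]$. On the event $M\ge y$, let $t$ be the first index with $a(z_t)\ge y$. The earlier nodes are not seeds. Condition on $z_0,\dots,z_t$, and construct a fresh walk from $z_t$ by resampling only the picks of $z_0,\dots,z_{t-1}$. The fresh walk meets $S$ with probability $a(z_t)\ge y$. It agrees with the original walk until it enters one of the resampled nodes.

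On $F$, there are two cases.

- If $\ell\ge t$, the fresh walk also ends without meeting $S$.
- If $\ell<t$, which is equivalent to $M'<y$, the fresh walk continues from $z_\ell$. It must then meet $S$ before any node that it has already visited. This has conditional probability at most $a(z_\ell)\le M'$.

Averaging over the conditioning gives
$$y\Pr[M\ge y]\le a(o)+\mathbb E\big[M'\,\mathbf 1_F\,\mathbf 1_{\{M'<y\le M\}}\big].$$
Equivalently,
$$\mathbb E\Big[\mathbf 1_F\big(y\,\mathbf 1_{\{y\le M\}}-M'\,\mathbf 1_{\{M'<y\le M\}}\big)\Big]\le(1-y)\,a(o).$$

Integrate over $y\in(0,q)$, and write $M_q=\min\{M,q\}$ and $M'_q=\min\{M',q\}$. The expression in parentheses integrates to
$$\tfrac12M_q^2-M'_q(M_q-M'_q)\ge\tfrac14M_q^2 .$$
Hence $\mathbb E[\mathbf 1_FM_q^2]\le(4q-2q^2)\,a(o)$. Taking $q=1$ gives $\mathbb E[M^2]\le3a(o)$. For general $q$, we get $\Pr[M\ge q]\le a(o)+(4/q-2)\,a(o)\le4a(o)/q$. ∎

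*Proof of Corollary 1.* Under IC, choose $t$ uniformly in $(0,1)$ and let $U=\{u:a(u)^4\ge t\}$. Since $1-a^4\le4(1-a)$, we have $\mathbb E[b(V\setminus U)]\le4m(A)$. By Theorem 2,
$$\mathbb E[\gamma(U)]=\sum_oc(o)\,\mathbb E\Big[\max_{u\in R_o}a(u)^4\Big]\le4\gamma(A).$$
So $\Psi^*\le\mathbb E[\Psi(U)]\le4L(A)$. Under LT, use $a(u)^2$ and Theorem 3 to obtain $\Psi^*\le2m(A)+3\gamma(A)$. ∎

*Proof of Theorem 4.* If $m(A)<\gamma(A)$, Corollary 1 gives $\Psi^*\le m(A)+7\gamma(A)$.

Otherwise, let $\eta=\gamma(A)/m(A)\le1$. Choose $q$ uniformly in $(\eta/(1+\eta),1)$, and let $U=\{u:a(u)\ge q\}$. Then $\Pr[u\notin U]\le(1+\eta)(1-a(u))$. By the tail bounds in Theorems 2 and 3, the set $U$ activates $o$ with probability at most $22(1+\eta)\ln(1+1/\eta)\,a(o)$. Thus
$$\Psi^*\le(1+\eta)\,m(A)+44\ln(1+1/\eta)\,\gamma(A)\le m(A)+\lambda\gamma(A).$$
The profit bound follows from $\phi(S)\ge\Upsilon_b-\Psi(S)$. ∎

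*Proof of Theorem 5.* The cases in line 1 are immediate. For $S\subseteq P$, let $\tilde\gamma(S)$ be $\Upsilon_c/\theta$ times the number of sampled sets that meet $S$. The cheapest cut whose source side meets $P$ in $S$ has capacity $\tilde\Psi(S)=b(V\setminus S)+\tilde\gamma(S)$. So $S^o$ minimizes $\tilde\Psi$.

A binomial variable with mean at most $\mu$ deviates from its mean by more than $\zeta\mu$ with probability at most $2e^{-\zeta^2\mu/3}$, for $0<\zeta\le1$. Take $\zeta=\varepsilon/6$ and apply a union bound over the at most $2^n$ sets. With probability at least $1-\delta$, every $S\subseteq P$ satisfies
$$|\tilde\gamma(S)-\gamma(S)|\le\tfrac\varepsilon6\max\{\gamma(S),b_{\min}\}.$$

If $\Psi^*\ge b_{\min}/2$, then $|\tilde\Psi(S)-\Psi(S)|\le\frac\varepsilon3\Psi(S)$ for all $S\subseteq P$. Hence
$$\Psi(S^o)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\Psi^*\le(1+\varepsilon)\Psi^*.$$

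Suppose instead that $\Psi^*<b_{\min}/2$. Every proper subset of $P$ has both $\Psi$ and $\tilde\Psi$ at least $b_{\min}$. So $P$ minimizes $\Psi$, and $\tilde\Psi(P)<b_{\min}$. The algorithm therefore returns $P$. ∎

*Proof of Theorem 1.* We have $L(S^o)\le\Psi(S^o)$. Apply Theorem 5 and Corollary 1. ∎

*Proof of Theorem 6.* Minimum vertex cover is APX-hard on cubic graphs [17]. Let $H$ be a cubic graph with $k$ vertices, and let $p$ be a small positive rational constant.

Give each vertex benefit 1. For each edge $e$ of $H$, add a hub of cost $c=1/(3p-p^2)$. Each endpoint of $e$ has an edge of probability $p$ to the hub, and the hub has an edge of probability 1 to each endpoint. Replacing a seeded hub by its two endpoints never lowers the profit, so we may assume $S\subseteq V(H)$.

Let $\sigma$ be the expected number of active vertices. Let $t_e$ be the probability that some endpoint of $e$ is activated when the hub of $e$ is deleted. Whether a vertex is active does not depend on its outgoing edges. So the expected number of live edges from active vertices to hubs is $3p\sigma$. The hub of $e$ receives two such edges with probability $p^2t_e$. Hence
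$$\phi(S)=\sigma-c\Big(3p\sigma-p^2\sum_et_e\Big)=\frac p{3-p}\Big(\sum_et_e-\sigma\Big).$$

An unseeded vertex is active with probability at most $3p$. Also, $t_e=1$ if $S$ covers $e$, and $t_e\le4p$ otherwise. Let $f(S)$ be the number of edges covered by $S$, minus $|S|$. Then
$$f(S)-3pk\le\frac{3-p}p\,\phi(S)\le f(S)+6pk .$$

Adding one endpoint of each uncovered edge turns $S$ into a vertex cover of size at most $3k/2-f(S)$. Consequently $\max_Sf(S)=3k/2-\nu$, where $\nu\ge k/2$ is the size of a minimum vertex cover.

The optimal shortfall is at most $k$. So a $(1+p^2)$-approximate seed set loses at most $p^2k$ in profit, and at most $12pk$ in $f$. It yields a vertex cover of size at most $(1+24p)\nu$. For small enough $p$, finding such a cover is NP-hard. Take $\xi=p^2$. ∎

*Proof of Theorem 7.*

**Part 1.** Take a complete binary tree of depth $d=3J$, with edges of probability $1/2$ directed toward the root. Let $\pi_j$ be the probability that seeding all nodes at depth $j$ activates the root. Then $\pi_0=1$ and $\pi_{j+1}=\pi_j(1-\pi_j/4)$. Since $1/\pi_{j+1}-1/\pi_j=1/(4-\pi_j)$, we have $\pi_j\sim4/j$.

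Give the root cost $C=1/\pi_J$. To each node at depth $j\in[J,d]$, attach a *pendant*: a new node whose only edge points to that node and has probability 1. The pendants at depth $j<d$ share a total benefit of $C(\pi_j-\pi_{j+1})$ equally, and those at depth $d$ share $C\pi_d$. Thus $\Upsilon_b=1$.

Pendants have no incoming edges, so a fixed seed set need contain only pendants. On such sets $L=\Psi$, which is submodular. Its largest minimizer is unique, hence invariant under the symmetries of the tree, hence a union of full levels. If the shallowest level is $j$, then $L\ge C(\pi_J-\pi_j)+C\pi_j=1$. The empty set also has $L=1$.

The policy first seeds all pendants at depth $d$. It then seeds the pendant of every node that is active or has an active ancestor. The second round does not change the state of the root, so the cost is $C\pi_d$.

A pendant at depth $j<d$ is missed only if, in the first round, none of the $j$ siblings along its path to the root activates its parent. These events are independent, so the probability is at most
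$$\prod_{i=1}^j\Big(1-\frac{\pi_{d-i}}2\Big)\le\prod_{i=1}^j\Big(1-\frac{\pi_{d-i}}4\Big)^2=\Big(\frac{\pi_d}{\pi_{d-j}}\Big)^2 .$$
Therefore
$$L(A)\le C\pi_d+\sum_{j=J}^{d-1}\frac{C\pi_j^2}4\Big(\frac{\pi_d}{\pi_{d-j}}\Big)^2 .$$
By dominated convergence, as $J\to\infty$ the right side tends to
$$\frac13+\int_1^3\frac{(1-s/3)^2}{s^2}\,ds=\frac{11}9-\frac23\ln3<0.49<\frac1{2.04}.$$

**Part 2.** For $1\le j\le k$, take an edge $x_j\to x_{j-1}$ of probability $1/2$ and an edge $y_j\to x_j$ of probability 1. Set $b(y_j)=2^{k-j}$ and $c(x_0)=2^{k+1}$.

Suppose that $j$ is the smallest index for which a fixed set contains $y_j$. Its benefit is then less than $2^{k-j+1}$, and its cost is at least $2^{k-j+1}$. So no fixed set has positive profit.

The policy seeds $y_k$, and then seeds every $y_j$ for which $x_j$ is active. Since $a(x_j)=2^{j-k}$, its benefit is $k$ and its cost is 2. Finally, $m(A)\le\Upsilon_b<2^k$.

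**Part 3.** Take a complete binary tree of large depth $d$, with $k=2^d$ leaves. Each internal node picks one of its two children, each with probability $1/2$. Give each leaf benefit 1, and give the root cost $2k$. A seed set containing $s$ leaves activates the root with probability at least $s/k$. So its shortfall is at least $k+s$.

The policy first seeds each leaf independently with probability $\rho=(2\ln d)/d$. Every node is then active with probability $\rho$. The policy next seeds all leaves that have an active ancestor. This does not change the state of the root.

Fix a leaf. Independently at each of its ancestors, with probability $\rho/2$ the ancestor picks the child off the leaf's path and that child is active after the first round. So the leaf is missed with probability at most $(1-\rho/2)^d\le1/d$. Hence $L(A)\le k(1+4\ln d)/d$, which gives the stated ratio.

**Part 4.** In a triggering model, each node independently picks a random *set* of incoming edges to be live. Modify the network of Part 3 by giving each leaf an edge from every ancestor, all of which it always picks.

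The random seed set of the first round now produces the final active set of Part 3 by itself. So some fixed set has shortfall at most $k(1+4\ln d)/d$.

On the other hand, a set of $s$ leaves still has $\Psi\ge k+s$, while $\Psi(\emptyset)=k$. Theorem 5 does not depend on the diffusion model. So with probability at least $1-\delta$, Algorithm 1 returns a set of $s\le\varepsilon k$ leaves. With $\varepsilon<1/k$, it returns the empty set, whose shortfall is $k$. ∎
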